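\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\MC}{\mathrm{MC}^2}
\newcommand{\alg}{\mathrm{XMC}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{$\alg$: Two-Phase Matrix Completion at the Optimal Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-phase method for completing a rank-$r$ matrix $M\in\R^{n\times n}$ first sees each entry independently with probability $p$, and then chooses one more batch of entries. Eftekhari, Wakin, and Ward proved that their method $\MC$ beats uniform sampling when $M$ is well conditioned and its leverage scores decay. We give a two-phase algorithm that recovers every matrix of coherence $\eta$ and condition number $\kappa$ from $O((r^2\eta^2+rn\kappa^2)\log 2r)$ entries, with no decay assumption. An instance-wise form of this bound improves their main theorem for every matrix: the required probability $p$ is essentially squared, and it no longer depends on $\kappa$. We also prove lower bounds. Our value of $p$ has the optimal leading constant, and the factor $\kappa^2$ in the second phase cannot be avoided. Away from the extreme values of the parameters, this determines the two-phase sample complexity up to a constant when $\kappa^3\log r\lesssim\eta$ or $n\kappa^2\lesssim r\eta^2$, and up to logarithms whenever $r\gtrsim\log n$. Finally, we show that the factor $\kappa^4$ can be deleted from the guarantee for $\MC$ itself.
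\end{abstract}

\section{Introduction}

In matrix completion, one reconstructs a matrix $M\in\R^{n\times n}$ of rank $r$ from some of its entries. Write $M=U\Sigma V^*$ for its skinny singular value decomposition, $\sigma_1\ge\dots\ge\sigma_r>0$ for its singular values, and $\kappa=\sigma_1/\sigma_r$ for its condition number. Let $u_i,v_j\in\R^r$ be the rows of $U$ and $V$, viewed as column vectors. The \emph{leverage scores} of $M$ are
\[
\mu_i=\frac nr\|u_i\|_2^2,\qquad \nu_j=\frac nr\|v_j\|_2^2,\qquad i,j\in[1:n],
\]
and the largest of them is the \emph{coherence} $\eta\in[1,n/r]$. Their decreasing rearrangements are denoted by $\mu_{(i)}$ and $\nu_{(j)}$, with $\mu_{(n+1)}=\nu_{(n+1)}=0$. Throughout, $n\ge2$, logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants.

Under uniform sampling, the worst-case sample complexity is now known to be $\Theta(\eta rn\log n)$, as long as this is $o(n^2)$ \cite{CT,Hariri,Yan}. When the leverage scores are known, sampling according to them removes the factor $\eta$ \cite{CBSW}. A two-phase method aims at the same saving without this knowledge. It starts from a uniform sample, which may be data that were collected passively, and uses that sample to design a second batch.

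Eftekhari, Wakin, and Ward \cite{EWW} proved a guarantee of this kind for an algorithm called $\MC$. It is expressed through the quantities
\begin{equation}\label{eq:Q}
Q_L=\frac rn\sum_{i=1}^L\big(\mu_{(i)}^2+\nu_{(i)}^2\big)+\mu_{(L+1)}+\nu_{(L+1)},\qquad Q=\min_{L\in[0:n]}Q_L\le2\eta .
\end{equation}
Their bound improves on uniform sampling when $\kappa$ is small and only a few leverage scores are large. It gives no improvement for as simple a matrix as a constant block surrounded by zeros. They asked whether its factor $\kappa^4$ can be lowered to $\kappa^2$, and whether prior knowledge of $\kappa$ and of the decay can be dispensed with.

\subsection{Our contributions}

We introduce a two-phase algorithm, cross matrix completion ($\alg$). It draws a few rows and columns without replacement, weighted by their energy in the uniform sample. It then reads them in full and interpolates $M$ from the resulting cross. The table compares the guarantees at failure probability about $\tau$, with constants omitted.

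\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
& Phase 1 probability $p$ & Entries in Phase 2\\
\hline
$\MC$, \cite[Theorem 4]{EWW} & $\min_L\frac{rQ_L}{n}\max\{L\kappa^4/\tau,\log^2n\}$ & $pn^2+rn\kappa^2\log^2n$\\
$\MC$, Theorem \ref{thm:old} & $\frac{rQ}{n}\log(n/\tau)$ & $pn^2+rn\kappa^2\log^2n$\\
$\alg$, Theorem \ref{thm:main} & $\big(\frac{rQ}{n}\big)^2\log(r/\tau)$ & $rn\kappa^2\log(r/\tau)$\\
\hline
\end{tabular}
\end{center}

In particular, $\alg$ needs $O((r^2\eta^2+rn\kappa^2)\log(r/\tau))$ entries. For $\kappa=O(1)$, this is $O(rn\log(r/\tau))$ for \emph{every} matrix with $\eta\le\sqrt{n/r}$. At $\eta=\sqrt{n/r}$, uniform sampling needs order $n^{3/2}r^{1/2}\log n$ entries, and the power-law example of \cite{EWW} uses order $n^{4/3}r^{2/3}$.

The saving is possible because the leverage scores do not have to be estimated. At our sampling rate, most rows of large leverage may contain no nonzero observation at all. It is enough that each row is selected with the right \emph{probability}, where the randomness of Phase 1 counts as part of the selection.

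We complement the algorithm with lower bounds (Theorems \ref{thm:lb1} and \ref{thm:lb2}).
\begin{enumerate}
\item There is a sharp threshold at $pn^2\sim r^2\eta^2\log(r/\tau)$. Below it, any second phase needs $\Omega(\eta rn)$ entries.
\item The factor $\kappa^2$ is necessary, even with exact observations and unlimited computation. Once $r\gtrsim\log n$ and $\kappa^2\ge\eta$, a second phase saves only logarithmic factors over uniform sampling in the worst case.
\item The change of decoder is necessary. A two-phase method that ends with plain nuclear norm minimization needs $\Omega(\eta rn)$ entries, even when $\kappa=1$.
\item When $n\kappa^2\lesssim r\eta^2$, no adaptive algorithm, with any number of phases, beats $\alg$ by more than a constant factor in the worst case.
\end{enumerate}
As in \cite{EWW}, the theory concerns noiseless entries of an exactly low-rank matrix. We report no numerical experiments.

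\paragraph{Organization}
Section \ref{sec:review} fixes the sampling model and recalls $\MC$. Section \ref{sec:alg} presents $\alg$, with the guarantees in Section \ref{sec:results} and their proofs in Section \ref{sec:proofs}. Section \ref{sec:related} places the results in the literature.

\section{Two-Phase Matrix Completion: A Brief Review}\label{sec:review}

A \emph{two-phase scheme with parameters $(p,N)$} works as follows. In Phase 1, each index belongs to a set $\Omega_1$ independently with probability $p$. The scheme receives $\Omega_1$ and the matrix $Y$ that equals $M$ on $\Omega_1$ and vanishes elsewhere. In Phase 2, it uses these data and a private random seed to choose a set $\Omega_2$ of at most $N$ indices, and reads $M$ there. It then outputs an estimate $\widehat M$. We put $\Omega=\Omega_1\cup\Omega_2$.

The usual estimate is a solution of the nuclear norm program
\begin{equation}\label{eq:nuc}
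\min_X\|X\|_*\quad\text{subject to}\quad X[i,j]=M[i,j],\quad (i,j)\in\Omega .
\end{equation}
We use the following result only in the proof of Theorem \ref{thm:old}.

\begin{prop}[{\cite[Theorem 2]{CBSW}}]\label{prop:lmc}
There is a universal constant $C_2$ with the following property. Suppose that the indices $(i,j)$ belong to $\Omega$ independently, each with probability at least $n^{-10}$ and at least $\min\{1,C_2(\mu_i+\nu_j)r\log^2(n)/n\}$. Then $M$ is the unique solution of \eqref{eq:nuc} with probability at least $1-n^{-10}$.
\end{prop}

The algorithm $\MC$ is given $r$ and $\kappa$, and forms the estimates
\[
\widehat\mu_i=n\kappa^2\frac{\|Y[i,:]\|_2^2}{\|Y\|_F^2},\qquad
\widehat\nu_j=n\kappa^2\frac{\|Y[:,j]\|_2^2}{\|Y\|_F^2},
\]
which we take to be zero if $Y=0$. Its second phase samples each $(i,j)$ independently with probability $\min\{1,p+3C_2(\widehat\mu_i+\widehat\nu_j)r\log^2(n)/n\}$, and it then solves \eqref{eq:nuc}. Each family of estimates sums to at most $n\kappa^2$, so
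\begin{equation}\label{eq:oldcount}
\E|\Omega|\le2pn^2+6C_2rn\kappa^2\log^2n .
\end{equation}
The theorem that we improve is the following.

\begin{prop}[{\cite[Theorem 4]{EWW}}]\label{prop:eww}
Let $\tau\in(0,1/3]$, and suppose that $C_2(\mu_i+\nu_j)r\log^2(n)/n\ge n^{-4}$ for all $i,j$. For a universal constant $C_3\ge16$, the algorithm $\MC$ recovers $M$ with probability at least $1-\tau-n^{-10}$ if
\begin{equation}\label{eq:oldp}
C_3\,\frac rn\min_{L\in[0:n]}\Big(\max\{L\tau^{-1}\kappa^4,\log^2n\}\,Q_L\Big)\le p\le1 .
\end{equation}
\end{prop}

\section{$\alg$: Two-Phase Completion from a Sampled Cross}\label{sec:alg}

The algorithm is given in Figure \ref{fig:alg}. It has the same first phase as $\MC$ and uses the same row and column energies. Its only inputs are the two budgets $p$ and $m$. Drawing without replacement matters, because it prevents a few very large observed entries from using up the second budget.

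\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Input:} A probability $p$, an integer $m$, and access to the entries of $M$.

\textbf{Output:} An estimate $\widehat M$.

\textbf{Body:}
\begin{enumerate}
\item \textbf{(Phase 1: Uniform sampling)} Obtain $Y$ by sampling with probability $p$.
\item \textbf{(Select a cross)} Draw a set $I$ of $m$ rows one at a time. Each draw picks a row $i$ not yet chosen with probability proportional to $\|Y[i,:]\|_2^2$. Stop early if no nonzero row of $Y$ remains. Draw a set $J$ of columns in the same way.
\item \textbf{(Phase 2: Cross sampling)} Read $M[I,:]$ and $M[:,J]$.
\item \textbf{(Matrix completion)} Return $\widehat M=M[:,J]\,M[I,J]^{+}\,M[I,:]$, where $^+$ denotes the pseudoinverse.
\end{enumerate}
\end{minipage}}
\caption{The algorithm $\alg$. Phase 2 reads at most $2mn$ entries.}\label{fig:alg}
\end{figure}

\subsection{Theoretical guarantees}\label{sec:results}

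A few large leverage scores are harmless if the remaining rows carry every direction. To express this, for $\rho\ge1$ define the \emph{capped coherence}
\begin{equation}\label{eq:cap}
\mu^{[\rho]}=\min\Big\{x>0:\ \sum_{i=1}^n\min\{\rho,x/\mu_i\}\,u_iu_i^*\succeq I_r\Big\},
\end{equation}
with $x/0=\infty$. Define $\nu^{[\rho]}$ in the same way. The parameter $\rho$ appears only in the analysis.

\begin{lem}[Capped coherence]\label{lem:cap}
The following statements hold, as do their analogues for columns.
\begin{enumerate}
\item[(a)] $1\le\mu^{[\rho]}\le\mu^{[1]}=\mu_{(1)}$.
\item[(b)] $\mu^{[2]}+\nu^{[2]}\le Q$ and $\frac rn\mu_{(1)}\nu_{(1)}\le Q$.
\item[(c)] If $\frac rn\sum_{i\le L}\mu_{(i)}\le\frac12$, then $\mu^{[2]}\le2\mu_{(L+1)}$.
\end{enumerate}
\end{lem}

The algorithm succeeds as soon as the chosen rows and columns both have rank $r$. We check this with a linear-algebraic form of the coupon collector bound.

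\begin{lem}[Spanning by independent selection]\label{lem:span}
Let $\omega_i\ge0$ satisfy $\sum_i\omega_iu_iu_i^*\succeq I_r$, and let $\Lambda>0$. Suppose that the indices $i$ belong to a random set $I$ independently, with $\PP(i\notin I)\le\exp(-\Lambda\omega_i\|u_i\|_2^2)$. Then $U[I,:]$ has rank $r$ with probability at least $1-re^{-\Lambda}$.
\end{lem}

The main theorem uses the average condition number $\kappa_F$, defined by $\kappa_F^2=\|M\|_F^2/(r\sigma_r^2)\in[1,\kappa^2]$.

\begin{thm}[Main result]\label{thm:main}
Let $M\in\R^{n\times n}$ have rank $r$. Fix $\rho\ge1$, $\varepsilon>0$ and $\tau\in(0,1)$, and put $\Lambda=\log(4r/\tau)$. If
\begin{equation}\label{eq:main}
(1+\varepsilon)\frac{r^2}{n^2}\,\mu^{[\rho]}\nu^{[\rho]}\Lambda\le p\le1,
\qquad
m\ge3\Big(1+\frac1\varepsilon\Big)\rho^2r\kappa_F^2\Lambda,
\end{equation}
then $\alg$ returns $\widehat M=M$ with probability at least $1-\tau$. It uses $\E|\Omega|\le pn^2+2mn$ entries.
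\end{thm}

Taking $\rho=\varepsilon=1$ and the smallest admissible budgets gives
\begin{equation}\label{eq:total}
\E|\Omega|\lesssim\big(r^2\mu_{(1)}\nu_{(1)}+rn\kappa_F^2\big)\log(4r/\tau).
\end{equation}
If no $p\le1$ is admissible, reading all of $M$ meets this bound.

To compare with Proposition \ref{prop:eww}, take $\rho=2$ and $\varepsilon=1$. By Lemma \ref{lem:cap}(b), it suffices that
\begin{equation}\label{eq:square}
p\ge\frac12\Big(\frac{rQ}{n}\Big)^2\Lambda,\qquad m\ge24r\kappa^2\Lambda .
\end{equation}
Condition \eqref{eq:oldp} forces $16(rQ/n)\log^2n\le p\le1$. At the failure probability $\tau+n^{-10}$ of Proposition \ref{prop:eww}, we have $\Lambda\le13\log n$. Hence, for every matrix, each $p$ allowed by \eqref{eq:oldp} is also allowed by \eqref{eq:square}, and Phase 2 needs only $O(rn\kappa^2\log n)$ entries.

Capped coherence also sharpens the analysis of the original algorithm.

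\begin{thm}[$\MC$ without the factor $\kappa^4$]\label{thm:old}
Let $\tau\in(0,1)$. The unmodified algorithm $\MC$ recovers $M$ with probability at least $1-\tau-n^{-10}$, with the sample count \eqref{eq:oldcount}, if
\[
75\,\frac rn\max\Big\{\mu^{[2]},\ \nu^{[2]},\ \frac{\mu_{(1)}\nu_{(1)}}{n}\Big\}\log\frac{3n}{\tau}\le p\le1 .
\]
In particular, $75(rQ/n)\log(3n/\tau)\le p\le1$ suffices.
\end{thm}

We turn to lower bounds. In these statements $\eta$ and $\kappa\ge1$ are parameters, and $\mathcal M$ is the class of $n\times n$ matrices of rank $r$ with coherence at most $\eta$ and condition number at most $\kappa$. An algorithm is \emph{reliable} if it recovers each $M\in\mathcal M$ with probability at least $1-\tau$. It may know all the parameters. We assume that
\begin{equation}\label{eq:range}
r\ge2,\qquad 0<\tau\le\frac1{100},\qquad C_0\le\eta\le\frac{n}{C_0\,r\log(n/\tau)} .
\end{equation}
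Here $C_0$ is a sufficiently large universal constant, and $c>0$ below is a sufficiently small one.

\begin{thm}[The cost of coherence]\label{thm:lb1}
Assume \eqref{eq:range}.
\begin{enumerate}
\item[(a)] A reliable two-phase scheme with $p\le\big(\frac n{r\eta}+2\big)^{-2}\log\frac r{8\tau}$ has $N\ge c\,\eta rn$.
\item[(b)] A reliable two-phase scheme that outputs a solution of \eqref{eq:nuc} has $pn^2+N\ge c\,\eta rn$.
\item[(c)] A reliable algorithm that reads at most $N$ entries, chosen with unrestricted adaptivity, has $N\ge c\,r^2\eta^2\log(r/\tau)$.
\end{enumerate}
\end{thm}

\begin{thm}[The cost of the condition number]\label{thm:lb2}
Assume \eqref{eq:range} and $\kappa\ge C_0$. Every reliable two-phase scheme satisfies the following.
\begin{enumerate}
\item[(a)] If $pn^2\le c\,\eta rn/\kappa$, then $N\ge c\,rn\min\{\kappa^2,\eta\}\log(r/\tau)$.
\item[(b)] If $r\ge2\lceil\log n\rceil$ and $pn^2\le c\,\eta rn$, then $N\ge c\,rn\min\{\kappa^2/\log n,\ \eta\}$.
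\end{enumerate}
\end{thm}

\begin{cor}[Minimax sample complexity]\label{cor:minimax}
Assume \eqref{eq:range} and $\kappa\ge C_0$. Let $N^\star$ be the infimum of $pn^2+N$ over reliable two-phase schemes, and put
\[
\Psi=r^2\eta^2+rn\min\{\kappa^2,\eta\}.
\]
Then $N^\star\lesssim\Psi\log(r/\tau)$. If $\kappa^3\log(r/\tau)\lesssim\eta$ or $n\kappa^2\lesssim r\eta^2$, then
\[
N^\star\asymp\Psi\log(r/\tau),
\]
and $\alg$ attains this order. If $r\ge2\lceil\log n\rceil$, then $N^\star\gtrsim\Psi/\log n$ with no further restriction on $\kappa$.
\end{cor}

We add four comments.
\begin{itemize}
\item As $r/\tau\to\infty$, the bound on $p$ in Theorem \ref{thm:lb1}(a) is $(1-o(1))\,r^2\eta^2\log(r/\tau)/n^2$. Theorem \ref{thm:main} with $\rho=1$ has the same leading constant. So when $\kappa^2\log(r/\tau)=o(\eta)$, the cost of Phase 2 drops from $\Omega(\eta rn)$ to $o(\eta rn)$ at this threshold.

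\item Suppose that $\mu_{(i)},\nu_{(i)}\le\eta\,i^{-(1+\zeta)}$ for $i\le L=\lceil\eta^{1/(1+\zeta)}\rceil$, as in \cite[Corollary 5]{EWW}, and that $(1+1/\zeta)\eta\le n/(2r)$. Then $\mu_{(L+1)},\nu_{(L+1)}\le1$, and Lemma \ref{lem:cap}(c) gives $\mu^{[2]},\nu^{[2]}\le2$. Thus $O(rn\kappa^2\Lambda)$ entries suffice, with budgets that involve neither $\eta$ nor $\zeta$. The term $\tau^{-1}\kappa^4r^2\eta^{(3+2\zeta)/(1+\zeta)}$ of that corollary disappears.

\item The lower bounds treat $N$ as a hard budget. By Markov's inequality, an algorithm with expected budget $N$ and failure probability $1/200$ yields one with hard budget $200N$ and failure probability $1/100$. So the bounds at $\tau=1/100$ also apply to expected budgets, up to constants.

\item Two gaps remain. The last assertion of Corollary \ref{cor:minimax} is tight only up to logarithms. For bounded rank and large $\kappa$, our bounds can differ by a polynomial factor.
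\end{itemize}

\subsection{Proofs}\label{sec:proofs}

We use the standard Chernoff bounds for sums of independent bounded nonnegative variables. In particular, if $X$ is a sum of independent indicators and $\E X\le B$, then
\begin{equation}\label{eq:chernoff}
\PP(X>3B)\le e^{-3B}\,\E e^X\le e^{-3B+(e-1)B}\le e^{-B}.
\end{equation}
For a given $\rho$, write
\[
\omega_i=\min\{\rho,\mu^{[\rho]}/\mu_i\},\quad
\omega'_j=\min\{\rho,\nu^{[\rho]}/\nu_j\},\quad
a=\frac rn\mu^{[\rho]},\quad b=\frac rn\nu^{[\rho]} .
\]
By \eqref{eq:cap}, these weights are at most $\rho$ and satisfy
\begin{equation}\label{eq:weights}
\omega_i\|u_i\|_2^2\le a,\quad \omega'_j\|v_j\|_2^2\le b,\quad
\sum_i\omega_iu_iu_i^*\succeq I_r,\quad \sum_j\omega'_jv_jv_j^*\succeq I_r .
\end{equation}
When $u_i\ne0$, let $z_i=\Sigma u_i/\|\Sigma u_i\|_2$. Since $M[i,j]=\langle\Sigma u_i,v_j\rangle$,
\begin{equation}\label{eq:entry}
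M[i,j]^2\ge\sigma_r^2\|u_i\|_2^2\,\langle z_i,v_j\rangle^2 .
\end{equation}

\subsubsection{Proof of Lemma \ref{lem:cap}}

(a) The sum in \eqref{eq:cap} has trace at most $rx$, so $x\ge1$ is necessary. The sum increases with $\rho$. For $\rho=1$, it equals $I_r$ if $x\ge\mu_{(1)}$, and otherwise has trace less than $r$.

(b) Fix $L$ and let $x=\frac rn\sum_{i\le L}\mu_{(i)}^2+\mu_{(L+1)}$. For a unit vector $z$, the numbers $y_i=\langle u_i,z\rangle^2$ sum to one and satisfy $y_i\le r\mu_i/n$. Hence $\sum_iy_i\mu_i\le x$. Since $\min\{2,x/\mu\}\ge2-\mu/x$ for all $\mu\ge0$,
\[
\sum_i\min\{2,x/\mu_i\}\,y_i\ge2-\frac1x\sum_iy_i\mu_i\ge1 .
\]
Thus $\mu^{[2]}\le x$. Adding the bound for columns gives $\mu^{[2]}+\nu^{[2]}\le Q_L$. The second inequality follows from $Q_0\ge\mu_{(1)}\ge\frac rn\mu_{(1)}\nu_{(1)}$, and from $Q_L\ge\frac rn(\mu_{(1)}^2+\nu_{(1)}^2)$ for $L\ge1$.

(c) The sum of $u_iu_i^*$ over the $L$ rows of largest leverage has trace at most $1/2$. So the sum over the other rows is at least $I_r/2$. For $x=2\mu_{(L+1)}$, all those other rows have weight $2$. \qed

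\subsubsection{Proof of Lemma \ref{lem:span}}

Lowering the inclusion probabilities can only lower the probability of spanning, so we may assume equality in the hypothesis. Let index $i$ arrive at an independent exponential time of rate $\omega_i\|u_i\|_2^2$. Then $I$ is distributed as the set of arrivals by time $\Lambda$.

Let $W_t$ be the span of the vectors that have arrived by time $t$. Let $d_t$ be its codimension and $\Pi_t$ the orthogonal projection onto $W_t^\perp$. The codimension drops by one at rate
\[
\sum_{i:\,u_i\notin W_t}\omega_i\|u_i\|_2^2\ \ge\ \sum_i\omega_i\|\Pi_tu_i\|_2^2\ \ge\ \operatorname{tr}\Pi_t=d_t .
\]
Therefore $\frac{d}{dt}\E d_t\le-\E d_t$, and $\PP(d_\Lambda\ge1)\le\E d_\Lambda\le re^{-\Lambda}$. \qed

\subsubsection{Proof of Theorem \ref{thm:main}}

Let $Z_1,\dots,Z_n$ be independent exponential variables of mean one, independent of $Y$. Order the nonzero rows of $Y$ by increasing $Z_i/\|Y[i,:]\|_2^2$. By memorylessness, the first $m$ of them (all of them, if there are fewer) have the law of $I$, and we generate $I$ in this way. For a deterministic $t>0$, set
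\[
I_t=\{i:\ Z_i\le t\,\|Y[i,:]\|_2^2\}.
\]
If $|I_t|\le m$, then $I_t\subseteq I$. The rows of $Y$ are independent, so the events $\{i\in I_t\}$ are independent under the joint law of $Y$ and the $Z_i$.

We choose
\[
\theta=\frac{ab\Lambda}{p}\le\frac1{1+\varepsilon},\qquad
\gamma=-\log(1-\theta)\le\frac{\theta}{1-\theta}\le\Big(1+\frac1\varepsilon\Big)\theta,\qquad
t=\frac{\gamma\rho^2}{\sigma_r^2ab}.
\]

\emph{The set $I_t$ spans.} Fix $i$ with $u_i\ne0$, and put
\[
x_j=\frac{\omega_i\|u_i\|_2^2}{a}\cdot\frac{\omega'_j\langle z_i,v_j\rangle^2}{b}.
\]
By \eqref{eq:weights}, we have $x_j\in[0,1]$ and $\sum_jx_j\ge\omega_i\|u_i\|_2^2/(ab)$. By \eqref{eq:entry} and $\omega_i\omega'_j\le\rho^2$, we have $tM[i,j]^2\ge\gamma x_j$. Concavity then gives
\[
1-e^{-tM[i,j]^2}\ge1-e^{-\gamma x_j}\ge(1-e^{-\gamma})x_j=\theta x_j .
\]
It follows that
\begin{align*}
\PP(i\notin I_t)=\E\,e^{-t\|Y[i,:]\|_2^2}
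&=\prod_j\Big(1-p\big(1-e^{-tM[i,j]^2}\big)\Big)\\
&\le\exp\Big(-p\theta\sum_jx_j\Big)\le\exp\big(-\Lambda\omega_i\|u_i\|_2^2\big).
\end{align*}
The final bound is trivial when $u_i=0$. By Lemma \ref{lem:span}, $U[I_t,:]$ has rank $r$ except with probability $re^{-\Lambda}$.

\emph{The set $I_t$ is small.} Since $1-e^{-x}\le x$,
\[
\E|I_t|\le tp\|M\|_F^2=\frac{\gamma p}{ab}\,\rho^2r\kappa_F^2\le B,\qquad
B:=\Big(1+\frac1\varepsilon\Big)\rho^2r\kappa_F^2\Lambda .
\]
We have $m\ge3B$ and $B\ge\Lambda$, so \eqref{eq:chernoff} gives $\PP(|I_t|>m)\le e^{-\Lambda}$.

\emph{Recovery.} The same arguments apply to the columns. Except with probability $2(r+1)e^{-\Lambda}\le\tau$, both $U_I=U[I,:]$ and $V_J=V[J,:]$ therefore have rank $r$. In that case $M[I,J]^+=(V_J^*)^+\Sigma^{-1}U_I^+$, and
\[
\widehat M=U\Sigma V_J^*\,(V_J^*)^+\Sigma^{-1}U_I^+\,U_I\Sigma V^*=M .
\]
The sample count is immediate from Figure \ref{fig:alg}. \qed

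\subsubsection{Proof of Theorem \ref{thm:old}}

Take $\rho=2$, and let $\delta_{ij}$ be the indicator of $(i,j)\in\Omega_1$. For a nonzero row of $M$, \eqref{eq:entry} gives
\[
\|Y[i,:]\|_2^2\ge\tfrac12\sigma_r^2\|u_i\|_2^2\sum_j\delta_{ij}\,\omega'_j\langle z_i,v_j\rangle^2 .
\]
The summands are independent and lie in $[0,b]$, and their sum has mean at least $p$. So the sum is at least $4p/5$, except with probability $e^{-p/(50b)}\le\tau/(3n)$. The same holds for each nonzero column.

Next, $\|Y\|_F^2$ is a sum of independent terms in $[0,\sigma_1^2r^2\mu_{(1)}\nu_{(1)}/n^2]$, with mean at most $pr\sigma_1^2$. It is at most $\frac65pr\sigma_1^2$, except with probability
\[
\exp\big(-pn^2/(75r\mu_{(1)}\nu_{(1)})\big)\le\tau/(3n).
\]
Outside these at most $2n+1$ exceptional events,
\[
\widehat\mu_i\ge n\kappa^2\,\frac{\frac25p\sigma_r^2\cdot\frac rn\mu_i}{\frac65pr\sigma_1^2}=\frac{\mu_i}3
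\qquad\text{and}\qquad \widehat\nu_j\ge\frac{\nu_j}3
\]
for all $i$ and $j$. Also $p\ge1/n$, by Lemma \ref{lem:cap}(a). Conditionally on such a first phase, Proposition \ref{prop:lmc} applies to the Phase 2 sample. Adding the Phase 1 constraints keeps $M$ the unique solution. The last assertion follows from Lemma \ref{lem:cap}(b). \qed

\subsubsection{Proof of Theorem \ref{thm:lb1}}

In both lower bound proofs we put $k=\lceil n/(r\eta)\rceil$. By \eqref{eq:range},
\begin{equation}\label{eq:k}
C_0\log(n/\tau)\le k\le\frac{2n}{r\eta},\qquad rk\le\frac n8 .
\end{equation}

Choose disjoint $k$-sets of rows $S_1,\dots,S_r$ and disjoint $k$-sets of columns $T_1,\dots,T_r$ uniformly at random. Give each column $j$ an independent uniform sign $\beta_j$. Let $M[i,j]=\beta_j$ on the blocks $S_g\times T_g$, and let $M$ vanish elsewhere. This matrix has rank $r$, condition number $1$, and coherence $n/(rk)\le\eta$. A reliable algorithm therefore errs on it with probability at most $\tau$.

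\paragraph{A switching estimate.}
Consider a two-phase scheme. Let $n_g=|\Omega_1\cap(S_g\times T_g)|$. Let $S_g^0\subseteq S_g$ and $T_g^0\subseteq T_g$ be the rows and columns that contain none of these $n_g$ entries, and let $X_g=|\Omega_2\cap(S_g^0\times T_g^0)|$. We claim that, for every event $\mathcal B$ of positive probability determined by $(n_1,\dots,n_r)$,
\begin{equation}\label{eq:switch}
\PP(X_g\ge k/20\mid\mathcal B)\le6kp+160Nk/n^2 .
\end{equation}

There are $(n-rk)^2\ge n^2/4$ pairs $(i',j')$ whose row and column meet no block. Call such a pair \emph{free} if $\Omega_1$ avoids $\{i'\}\times T_g$, $S_g\times\{j'\}$ and $(i',j')$. These $2k+1$ entries lie outside the blocks. Given the block positions and the counts, a pair thus fails to be free with probability at most $3kp$. Let $\mathcal F$ be the event that at least $n^2/8$ pairs are free. Markov's inequality gives $\PP(\mathcal F^c\mid\mathcal B)\le6kp$.

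Now condition on $\Omega_1$, $Y$, the seed, and the positions of the other blocks. These data determine $\Omega_2$ and $\mathcal B$. Let $\mathcal A$ be the family of positions $(S,T)$ that avoid the rows and columns of the other blocks and for which $\Omega_1\cap(S\times T)$ is exactly the support of $Y$ outside the other blocks. Every such position gives the observed signs the same likelihood. So $(S_g,T_g)$ is uniform on $\mathcal A$.

Fix $(i,j)$. Let $\mathcal A_{ij}$ consist of the positions in $\mathcal A$ for which $\mathcal F$ holds and $(i,j)\in S_g^0\times T_g^0$. In such a position, replacing row $i$ and column $j$ by a free pair gives another member of $\mathcal A$. Each member of $\mathcal A$ arises in this way at most $k^2$ times, once for each choice of $(i',j')$ in it. Hence $|\mathcal A_{ij}|\,n^2/8\le k^2|\mathcal A|$. Summing over $(i,j)\in\Omega_2$ bounds the conditional mean of $X_g\one_{\mathcal F}$ by $8Nk^2/n^2$. Markov's inequality now gives \eqref{eq:switch}.

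In particular, the right side of \eqref{eq:switch} is at most $1/2$ when
\begin{equation}\label{eq:small}
pk\le\frac1{40}\qquad\text{and}\qquad N\le\frac{n^2}{640k}.
\end{equation}

\paragraph{Part (a).}
The hypothesis gives $(k+1)^2p\le\log(r/(8\tau))$. By \eqref{eq:k}, it follows that $p(k+1)\le1/40$. Therefore
\[
\PP(n_g=0)=(1-p)^{k^2}\ge e^{-k^2p/(1-p)}\ge e^{-k(k+1)p}\ge8\tau/r .
\]
The counts $n_g$ are independent, so one of them vanishes with probability at least $1-e^{-8\tau}>4\tau$.

Suppose that $N\le n^2/(640k)$. For each $g$, apply \eqref{eq:switch} to the event that $g$ is the first index with $n_g=0$. With probability more than $2\tau$, some block then has fewer than $k$ observed entries, so one of its columns is unobserved inside the block. Flipping the sign of the first column with this property is a measure-preserving involution that changes $M$ and leaves all observations unchanged. The error probability thus exceeds $\tau$, a contradiction. So $N>n^2/(640k)\gtrsim\eta rn$.

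\paragraph{Part (b).}
If $pn^2+N<c\,\eta rn$, then \eqref{eq:small} holds. Since $\E n_1=pk^2\le k/40$, we have $n_1\le k/20$ with probability at least $1/2$. By \eqref{eq:switch}, both $n_1$ and $X_1$ are at most $k/20$ with probability at least $1/4$.

On this event, the observed entries of the first block are covered by at most $k/10$ rows and $k/20$ columns. Set the rest of that block to zero. What remains of it is a sum of two matrices of rank at most one, with total nuclear norm at most $k/\sqrt{10}+k/\sqrt{20}<k$. The original block has nuclear norm $k$, and the nuclear norm is additive over the blocks. So $M$ does not solve \eqref{eq:nuc}, and the scheme is not reliable.

\paragraph{Part (c).}
If $N>n^2/(128k)$, the claim follows from \eqref{eq:k}. Assume otherwise, and let $D=\lfloor n/(8k)\rfloor\ge n/(16k)$. We give the algorithm extra information. When a queried entry lies in a block, that block is disclosed completely. When a row or column receives its $D$th query, it is \emph{tested}: the block that it meets, if there is one, is disclosed. At most $N/D\le n/8$ rows are tested, and the same bound holds for columns.

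Condition on the seed and on the history before a query or a test. The undisclosed blocks are uniform over the placements consistent with this history. Fix an undisclosed block $g$, and condition also on $T_g$ and on the other blocks. Then $S_g$ is a uniform $k$-subset of the admissible rows. A row is inadmissible only if it belongs to another block, has been tested, or contains a query in a column of $T_g$. The columns of $T_g$ are untested, so at least $n-rk-N/D-kD\ge n/2$ rows are admissible. A given row therefore lies in $S_g$ with conditional probability at most $2k/n$. The symmetric statement holds for columns.

Give each query the weight $w=4k^2/n^2$ and each test the weight $w=2k/n$. When $d$ blocks are undisclosed, a step of weight $w$ discloses at most one of them, and it does so with probability at most $dw$. Since $dw\le1/2$, this is at most $1-e^{-2dw}$. The total weight of all steps is at most
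\[
\frac{4Nk^2}{n^2}+\frac{2N}{D}\cdot\frac{2k}n\le W:=\frac{68Nk^2}{n^2}.
\]

Let $f(d,t)=(1-e^{-t})^d$, with $f(0,t)=1$. This is the probability that $d$ independent unit exponentials are all at most $t$. It decreases in $d$, and memorylessness gives, for $d\ge1$ and $t\ge2w$,
\[
f(d,t)\ge e^{-2dw}f(d,t-2w)+(1-e^{-2dw})f(d-1,t-2w).
\]
Hence $f\big(d,\,2(W-\text{weight spent})\big)$ is a supermartingale. All blocks are therefore disclosed with probability at most $f(r,2W)\le\exp(-re^{-2W})$.

The signs of an undisclosed block are independent of the history, so an undisclosed block causes an error with probability at least $1/2$. Reliability forces $1-\exp(-re^{-2W})\le2\tau$, and so $re^{-2W}\le4\tau$. Thus $N\ge n^2\log(r/(4\tau))/(136k^2)$, which proves the claim. \qed

\subsubsection{Proof of Theorem \ref{thm:lb2}}

The idea is to hide $k$ special rows among about $\kappa^2k$ other rows that look the same in Phase 1. One column, at an unknown location, is supported on the special rows. To find it, Phase 2 must hit the special rows in almost every column.

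\paragraph{Construction.}
Let $s\in[2:r]$ be even, and let $h$ be an integer with
\begin{equation}\label{eq:h}
8s\le h\le\tfrac14\min\{\kappa^2,s\eta\}.
\end{equation}
Put $G=\lfloor r/s\rfloor$ and $K=hk$, so that $GK\le n/2$ by \eqref{eq:k}. Fix disjoint $K$-sets of rows $R_1,\dots,R_G$. Fix disjoint $k$-sets of columns $T_{g,\ell}$, called \emph{groups}, for $g\in[1:G]$ and $\ell\in[1:s]$. On further fixed rows and columns, place $r-sG$ disjoint $k\times k$ blocks with all entries $\sqrt s$. The remaining $n-rk$ columns are \emph{spare}.

Make the following choices independently and uniformly:
\begin{itemize}
\item a $k$-subset $S_g\subseteq R_g$ for each $g$, whose rows get the type $\ell(i)=0$;
\item a type $\ell(i)\in[1:s]$ for every other row of $R_g$;
\item signs $\alpha_i$ and $\beta_j$ for the rows and columns;
\item distinct spare columns $j_1,\dots,j_G$, and numbers $\xi_1,\dots,\xi_G\in(0,1)$.
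\end{itemize}
Block $g$ of $M$ is given by
\begin{align*}
M[i,j]&=\alpha_i\beta_j\big(1-s\cdot\one_{\{\ell(i)=\ell\}}\big), && i\in R_g,\ j\in T_{g,\ell},\\
M[i,j_g]&=\alpha_i\xi_g\cdot\one_{\{i\in S_g\}}, && i\in R_g .
\end{align*}
We call the entries in the first line the \emph{body} of the block. All entries not yet specified are zero.

\paragraph{The matrix belongs to $\mathcal M$ with probability at least $1-\tau$.}
The number $K_\ell$ of rows of type $\ell\ge1$ in a block is binomial with mean $(K-k)/s\ge7k$. Except with probability $2re^{-k/2}\le\tau$, all these numbers, in all blocks, lie in $[k,2K/s]$. Assume that they do.

Let $e\in\R^s$ be the all-ones vector, $e_1,\dots,e_s$ the standard basis, and $e_0=0$. Block $g$ factors as $AB$. Here $A$ has the rows $\alpha_i(e-se_{\ell(i)})^*$, and $B$ has the columns $\beta_je_\ell$ for $j\in T_{g,\ell}$, together with $\xi_ge/s$. With $\Pi=I_s-ee^*/s$,
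\[
A^*A=k\,ee^*+s^2\,\Pi\operatorname{diag}(K_1,\dots,K_s)\,\Pi,\qquad
BB^*=kI_s+\xi_g^2\,ee^*/s^2 .
\]
The eigenvalues of these two matrices lie in $[ks,2Ks]$ and $[k,2k]$, respectively. So the block has rank $s$, and its nonzero squared singular values lie in $[sk^2,4hsk^2]$. Each constant block has squared singular value $sk^2$. Thus $M$ has rank $r$ and condition number at most $2\sqrt h\le\kappa$.

Every nonzero row of $M$ occurs at least $k$ times up to sign, so $\|u_i\|_2^2\le1/k$. A column $y$ of $B$ has norm at most one, so the corresponding column of $M$ has $\|v_j\|_2^2=y^*(BB^*)^{-1}y\le1/k$. The same bound holds in the constant blocks. The coherence is therefore at most $n/(rk)\le\eta$.

It follows that a reliable scheme errs on this random matrix with probability at most $2\tau$.

\paragraph{Phase 1 does not locate $S_g$.}
Let $c_1=10^{-5}$, and suppose that one of the following holds:
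\[
\text{(A)}\quad s=2\ \text{ and }\ pk\sqrt h\le c_1;\qquad\qquad
\text{(B)}\quad s=2\lceil\log n\rceil\ \text{ and }\ pk\le c_1 .
\]
For each block we define an event, that the block is \emph{quiet}, of probability at least $199/200$. For a quiet block we also define data $\mathcal D_g$, which include a set $R'_g\subseteq R_g$ with $|R'_g|\ge K/4$. Both depend only on $\Omega_1$ and on the types and signs of block $g$. They will have two properties:
\begin{enumerate}
\item[(i)] $\Omega_1$ and $\mathcal D_g$ determine the Phase 1 values in the body of block $g$;
\item[(ii)] given $\Omega_1$, quietness and $\mathcal D_g$, the set $S_g$ is a uniform $k$-subset of $R'_g$.
\end{enumerate}

In case (A), view the Phase 1 entries of the body as the edges of a bipartite graph on $K+2k$ vertices. Call the block quiet if this graph is a forest. The expected number of cycles is at most $\sum_{l\ge2}(2Kkp^2)^l<1/200$. On a forest, the products $\alpha_i\beta_j$ along the edges are independent uniform signs. Since $s=2$, the remaining factor in $M[i,j]$ is $\pm1$. So the observed values are independent of $S_g$. Take $R'_g=R_g$, and let $\mathcal D_g$ record the observed values.

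In case (B), a row of $R_g$ has Phase 1 entries in more than $s/2$ of its $s$ groups with probability at most $2^s(pk)^{s/2}\le n^{-2}$. Suppose that no row of $R_g$ does. For each row $i$, let $D_i\subset[1:s]$ index its first $s/2$ unobserved groups, and set
\[
R'_g=S_g\cup\{i\in R_g:\ \ell(i)\in D_i\}.
\]
Call the block quiet if, in addition, $|R'_g|\ge K/4$. Rows outside $S_g$ join $R'_g$ independently with probability $1/2$. Hence the block is quiet except with probability $1/n+e^{-K/16}<1/200$. Let $\mathcal D_g$ record $R'_g$, the signs of the block, and the types of the rows in $R_g\setminus R'_g$. Every observed body entry in a row of $R'_g$ equals $\alpha_i\beta_j$, which gives (i). Every $k$-subset of $R'_g$ gives the recorded set and types the same likelihood, namely $2^{-(|R'_g|-k)}s^{-(K-|R'_g|)}$, which gives (ii).

\paragraph{Phase 2 misses one of the columns $j_g$.}
Put $\lambda=\log(G/\tau)>4$. We show that, in both cases, a reliable scheme has
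\begin{equation}\label{eq:goal}
N>c_1nGh\lambda .
\end{equation}
Suppose not. Call block $g$ \emph{hidden} if it is quiet and $\Omega_1$ avoids $S_g\times\{j_g\}$. A block fails to be hidden with probability at most $1/200+pk\le1/100$. The expected number of Phase 1 entries in the rows $R_1\cup\dots\cup R_G$ is $pGKn\le c_1nGh$. By Markov's inequality, with probability at least $0.96$, at least $G/2$ blocks are hidden and these rows contain at most $50c_1nGh$ entries of $\Omega_1$. They then contain at most $14c_1nGh\lambda$ entries of $\Omega$.

Condition on $\Omega_1$, the seed, the set of hidden blocks, the data $\mathcal D_g$ of the hidden blocks, and all the variables of the other blocks. By (i), this determines $Y$ and hence $\Omega$. Assume that the event of probability $0.96$ holds. Then at least $G/4$ hidden blocks have at most $56c_1nh\lambda$ entries of $\Omega$ in their rows. Fix one of them, $g$, and condition further on the pairs $(S_{g'},j_{g'})$ for all $g'\ne g$.

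Let $F$ be the set of spare columns not used by other blocks, so that $|F|\ge n-rk-r\ge n/2$. By (ii) and the independence of the choices, $(S_g,j_g)$ is uniform among the pairs $(S,j)$ such that $S$ is a $k$-subset of $R'_g$, $j\in F$, and $S\times\{j\}$ avoids $\Omega_1$. Since $\Omega\supseteq\Omega_1$, dropping the last restriction can only lower the probability that $S\times\{j\}$ avoids $\Omega$.

At least half of the columns in $F$ contain at most $q=224c_1h\lambda$ entries of $\Omega$ in the rows $R_g$. Here $q\le h\lambda/160\le K/8$, by \eqref{eq:k}. Since $h\ge16$, a uniform $k$-subset of $R'_g$ avoids a given set of at most $q$ rows with probability at least
\[
\Big(1-\frac{k}{|R'_g|-q}\Big)^q\ge\Big(1-\frac8h\Big)^q\ge e^{-16q/h}\ge(\tau/G)^{1/10}.
\]
So $S_g\times\{j_g\}$ avoids $\Omega$ with conditional probability at least $\frac12(\tau/G)^{1/10}$, whatever the other pairs are. Applying this to the at least $G/4$ blocks in turn, we find that some $S_g\times\{j_g\}$ avoids $\Omega$ with overall probability at least
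\[
0.96\big(1-e^{-\tau^{1/10}/8}\big)\ge0.06\,\tau^{1/10}>2\tau ,
\]
where we used $\tau\le1/100$.

When $S_g\times\{j_g\}$ avoids $\Omega$, changing $\xi_g$ alters no observation. The output is then correct for at most one value of the continuous variable $\xi_g$. So the error probability exceeds $2\tau$. This contradiction proves \eqref{eq:goal}.

\paragraph{Choice of parameters.}
For part (a), take $s=2$ and $h=\lfloor\min\{\kappa^2,\eta\}/4\rfloor$. Then \eqref{eq:h} and (A) hold, $G\ge r/3$, and $\lambda\asymp\log(r/\tau)$. The claim is \eqref{eq:goal}.

For part (b), take $s=2\lceil\log n\rceil$. If $\kappa^2\ge32s$, let $h=\lfloor\min\{\kappa^2,s\eta\}/4\rfloor$. Then \eqref{eq:h} and (B) hold and $G\ge r/(2s)$, so \eqref{eq:goal} gives $N\gtrsim rn\min\{\kappa^2/s,\eta\}$. If $\kappa^2<32s$, it suffices to show that $N\gtrsim rn$. After decreasing $c$, this follows from part (a), applied to the subclass with condition number at most $C_0$. \qed

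\subsubsection{Proof of Corollary \ref{cor:minimax}}

Let $\Lambda=\log(4r/\tau)$. By \eqref{eq:total}, $N^\star\lesssim(r^2\eta^2+rn\kappa^2)\Lambda$. Alternatively, one can ignore Phase 1 and select each row and each column independently with probability $r\eta\Lambda/n\le1$, giving up if more than $3r\eta\Lambda$ rows or columns are selected. By Lemma \ref{lem:span} with $\omega_i=1$ and by \eqref{eq:chernoff}, Steps 3 and 4 of Figure \ref{fig:alg} then recover $M$ with probability at least $1-\tau$. So $N^\star\le6rn\eta\Lambda$. The two bounds give $N^\star\lesssim\Psi\Lambda$.

By \eqref{eq:range}, $\eta rn\ge r^2\eta^2\log(r/\tau)$. Theorem \ref{thm:lb1}(a) therefore gives
\begin{equation}\label{eq:first}
N^\star\gtrsim r^2\eta^2\log(r/\tau),
\end{equation}
which settles the case $n\kappa^2\lesssim r\eta^2$. Theorem \ref{thm:lb2}(a) gives
\[
N^\star\gtrsim rn\min\{\eta/\kappa,\ \kappa^2\log(r/\tau)\}.
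\]
Together with \eqref{eq:first}, this settles the case $\kappa^3\log(r/\tau)\lesssim\eta$. The last assertion follows in the same way from \eqref{eq:first} and Theorem \ref{thm:lb2}(b). \qed

\section{Related Work}\label{sec:related}

Two-phase leveraged sampling was proposed in \cite{CBSW} and analyzed in \cite{EWW}, which is the closest earlier work. The sampling model and the use of observed row and column energies come from there. We know of no later improvement of Proposition \ref{prop:eww} in this model, apart from the removal of a logarithm from the bound for uniform sampling \cite{Hariri,Yan}.

Sequential algorithms need a coherence bound on only one side of the matrix. Krishnamurthy and Singh \cite{KS} use $O(\mu_{(1)}rn\log^2r)$ entries, and Balcan and Zhang \cite{BZ} use $O(\mu_{(1)}rn\log(r/\tau))$. Ramazanli and P\'oczos \cite{RP} refine such bounds through the sparsest vectors of the row and column spaces, and so already exploit both sides at once. These algorithms adapt many times.

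The formula in Step 4 of $\alg$ is the classical skeleton, or CUR, decomposition. Sampling rows by squared length goes back to \cite{FKV}, and Hamm and Huang \cite{HH} study exact CUR recovery under such sampling and under perturbations of the probabilities. Lengths are estimated from sampled entries in \cite{KS,WS}, with enough samples to estimate every length accurately. Theorem \ref{thm:main} works far below that rate. The exponential representation of sampling without replacement is standard \cite{ES}, and reweighting rows to lower their coherence appears in \cite{Cohen}.

Skeletons built from uniformly chosen rows and columns, as in the proof of Corollary \ref{cor:minimax}, are analyzed by Chiu and Demanet \cite{CD}. The same idea shows why the form of Phase 1 matters. Suppose that the first batch may be a random square \emph{submatrix} of side $O(r\eta\log(r/\tau))$. One can then find an invertible $r\times r$ minor in it and read the rows and columns of that minor, at a total cost of $O(r^2\eta^2\log^2(r/\tau)+rn)$ for any $\kappa$. Theorem \ref{thm:lb2} shows that no such bound is possible when the first batch consists of independent entries. On the other hand, when $n\kappa^2\lesssim r\eta^2$, the bound \eqref{eq:total} is smaller than this one by a factor of order $\log(r/\tau)$, and it is optimal by Theorem \ref{thm:lb1}(c).

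Block matrices with unobserved lines are the usual hard instances for matrix completion \cite{CT}, and a hidden coherent column underlies the lower bound for passive sampling in \cite{KS}. Switching is a standard counting method for random graphs. Theorem \ref{thm:lb2} adds a construction that conceals the support of the hidden column from Phase 1, at the price of a larger condition number.

\end{document}
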